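\documentclass{ifacconf}
\usepackage{amsmath,amsfonts,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\TM}{\mathcal{T}}
\newcommand{\prf}{\noindent{\it Proof.}\ }
\newcommand{\eprf}{\hfill$\square$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{Universality And Undecidability In Linear Sweeping Process Control Problems With Mixed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how complete the optimality conditions for sweeping processes with mixed constraints can be. The horizon is $[0,1]$, the sweeping set is a half-space, and the drift, constraints and cost are linear and time-invariant. For each $d$ we construct one rational system, with non-regular constraints, whose projected time-one reachability map reproduces every set-valued map of $[0,1]^d$ with compact graph along a suitable affine family of initial states. Rational families give exactly the effectively closed graphs. Hence optimal values can be noncomputable, optimality of the zero process is $\Pi^0_2$-complete, and no multiplier rule that is closed under limits with bounded multipliers is both necessary and sufficient. For regular (positively linearly independent) constraints, optimality of the zero process is $\Pi^0_1$-complete, and so is still undecidable. Undecidability also holds for a ball with a convex quadratic cost, and for an orthant with box constraints on the control only.
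\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper concerns the following control problem on the interval $[0,1]$:
\begin{align*}
(P)\ \text{Minimize}\quad & g(x(1))\\
\text{s.t.}\quad & \dot x(t)\in f(x(t),u(t))-N_C(x(t))\ \ \text{a.e.}\\
& x(0)\in C_0\subset C\\
& h(x(t),u(t))\le 0\ \ \text{a.e.}
\end{align*}
The state lies in $\R^n$, the control belongs to $L^\infty([0,1];\R^m)$, and $N_C$ is the normal cone to a closed convex set $C$. The mixed constraint $h$ may be vector-valued.

Problem $(P)$ was studied by \cite{CKS} for a smooth set $C=\{\psi\le0\}$. They rewrite the inclusion as
\begin{equation}\label{eq:reform}
\dot x=f-v\nabla\psi(x),\quad \psi(x)\le0,\quad v\ge0,\quad v\psi(x)=0,
\end{equation}
and observe that the last relation is a non-regular mixed constraint. They give one set of necessary conditions for regular $h$. For general $h$ they give another, with finitely additive multipliers (charges) and no maximum condition, and they ask for qualifications that would exclude charges and degeneracy.

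Our purpose is to determine how far such a program can go. For classical problems with linear data, the normal maximum principle characterizes optimality. We ask whether any condition can do the same once the single scalar relation $v\psi(x)=0$ is added.

Regular mixed constraints are well understood; see \cite{Dmitruk} and \cite{CdP}. For non-regular ones, \cite{BdP} obtain a multiplier rule with charges and \cite{DO} one with measures. Recently \cite{BC} found conditions for nondegeneracy and for the vanishing of the charge.

The sweeping process goes back to \cite{Moreau}. Necessary conditions have been derived by penalization, as in \cite{dPFS} and \cite{BBR}, and by discrete approximation, as in \cite{CMN} and \cite{CMNP}. Conditions equivalent to first-order optimality are known in special cases, such as the scalar problem of \cite{BCh}.

We take $f,h,g$ linear and $C$ a half-space, so that the problem would be convex without the relation $v\psi(x)=0$. The process to be tested is $x\equiv0$, $u\equiv0$, and $C_0$ is a ray. Three situations arise.
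\begin{itemize}
\item If the $u$-gradients of the mixed constraints and of the normal velocity are linearly independent, then $v\psi(x)=0$ can be deleted from the test (Proposition \ref{prop:cq}).
\item If the mixed constraints are only regular, optimality is undecidable (Theorem \ref{thm:reg}).
\item If they may be non-regular, the system is universal. Every compact relation between points of $[0,1]^d$ is a projected endpoint relation of one fixed system (Theorem \ref{thm:univ}). Optimality then lies exactly one level higher in the arithmetical hierarchy.
\end{itemize}

Several ideas in the proof are borrowed. The coding of Turing machines by piecewise affine maps is due to \cite{Moore}, \cite{KCG} and \cite{SS}. Infinitely many steps are performed in finite time by the systems of \cite{AM}, which have many regions with discontinuous dynamics. The closest hardness results that we know concern unbounded time. \cite{BT} prove NP-hardness for discrete-time systems with two linear modes. \cite{GK} prove that stability is undecidable for oblique reflection in an orthant. \cite{FOPSW} prove that reachability is undecidable for discrete-time linear systems with nonconvex control sets.

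Here the horizon is fixed, the constraints are convex, and there is one wall with normal reflection. The main tool is a clock, obtained from a variant of the chattering problem of \cite{Fuller} (see \cite{ZB}). It lets time-invariant linear constraints switch other constraints on and off infinitely often, so that one wall can carry out every nonlinear operation in turn. The clock has an explicit dual certificate. This yields a linear error bound for the whole infinite computation, which is what the regular case requires.

Section \ref{sec:ass} lists the assumptions. The results for regular and non-regular constraints are stated in sections \ref{sec:reg} and \ref{sec:nonreg}. Section \ref{sec:proof} proves the two theorems, and section \ref{sec:concl} gives some open questions.

{\bf Notation.} We write $r_+=\max\{r,0\}$, and $\eone$ is the first coordinate vector. Vector inequalities are componentwise. Equalities and bounds on absolute values count as pairs of linear inequalities. A {\it process} is a solution of the dynamics with $x(0)\in C_0$. It is {\it admissible} if it also satisfies the mixed constraints. A statement is $\Pi_1^0$ or $\Pi^0_2$ if it has the form $\forall i\,Q(i)$ or $\forall i\,\exists j\,Q(i,j)$, respectively, with $Q$ decidable. Non-halting of a Turing machine is $\Pi^0_1$-complete, and halting on all inputs is $\Pi_2^0$-complete. We refer to \cite{Soare} and \cite{Weih} for these notions.

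\section{Assumptions}\label{sec:ass}

Unless other data are specified, we assume the following.
\begin{itemize}
\item[H1] The drift is $f(x,u)=Ax+Bu$, with constant matrices.
\item[H2] The sweeping set is $C=\{x:x_1\ge0\}$.
\item[H3] The mixed constraint is $h(x,u)=Dx+Eu$, with constant matrices.
\item[H4] The cost $g$ is linear.
\item[H5] The initial set is $C_0=C\cap\R_+x_0$ for a given vector $x_0$.
\end{itemize}
The problem is {\it rational} if all coefficients are rational. Under H1 and H2, system \eqref{eq:reform} reads
\begin{equation}\label{eq:lcs}
\dot x=Ax+Bu+v\eone,\quad x_1\ge0,\quad v\ge0,\quad vx_1=0 .
\end{equation}

The process $(x,u,v)\equiv0$ is called the {\it rest process}. It is a {\it weak local minimizer} if it is optimal among the admissible processes with $(x,u,v)$ small in $L^\infty$. Under H1--H5 the admissible processes form a cone, and the problem is its own first-order approximation. Hence first-order, weak local and global optimality of the rest process coincide.

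We recall Skorokhod's formula. If $\dot y=\phi+v$ with $y\ge0$, $v\ge0$ and $vy=0$, then for $t'\le t$
\begin{equation}\label{eq:sk}
y(t)=\max\Big\{y(t')+\int_{t'}^t\phi,\ \max_{t'\le r\le t}\int_r^t\phi\Big\}.
\end{equation}
By \eqref{eq:sk} and Picard iteration, $\dot x\in Ax+\phi-N_C(x)$ has a unique solution for each $\phi\in L^1$ and $x(0)\in C$. For rational data and a rational step function $\phi$, this solution can be computed to any accuracy. By Gronwall's lemma, two solutions satisfy
\begin{equation}\label{eq:lip}
|x(t)-\tilde x(t)|\le L\Big(|x(0)-\tilde x(0)|+\max_{r\le t}\Big|\int_0^r(\phi-\tilde\phi)\Big|\Big),
\end{equation}
where $L$ can be computed from $A$.

\section{Regular mixed constraints}\label{sec:reg}

\begin{definition}[Regularity]
The mixed constraints are {\it regular} if, at every feasible point, the gradients $\nabla_uh_j$ of the active constraints are positively linearly independent. Under H3 this means that $Eu^\circ<0$ for some $u^\circ$.
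\end{definition}

This is the notion of Dubovitskii and Milyutin. \cite{CKS} use linear independence, which is the same condition when $h$ is scalar.

We begin with a stronger qualification, under which the nonconvexity does not affect the test. It is the analogue of the linear independence condition of \cite{SSch} for programs with complementarity constraints.

\begin{proposition}\label{prop:cq}
Assume H1--H5. Suppose that the rows of $E$, together with the first row of $B$, are linearly independent. Then the rest process is optimal if and only if it is optimal for the convex problem in which $vx_1=0$ is deleted from \eqref{eq:lcs} and $v\in L^\infty$ is a control.
\end{proposition}

\prf Let $A_1,B_1$ be the first rows of $A,B$. Choose a matrix $H$ and a vector $u^\sharp$ with
\[
B_1H=-A_1,\quad EH=-D,\quad B_1u^\sharp=-1,\quad Eu^\sharp=0 .
\]
Let $(x,u,v)$ be admissible for the convex problem. Solve $\dot x'=Ax'+Bu'+v\eone$ with $u'=Hx'+vu^\sharp$ and $x'(0)=0$. Then $x_1'\equiv0$ and $Dx'+Eu'=0$. So $(x',u',v)$ and $(x-x',u-u',0)$ are both admissible for $(P)$, and their costs add up to $g(x(1))$. This proves one implication, and the other is immediate.\eprf

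Regularity alone gives a very different result.

\begin{theorem}\label{thm:reg}
Assume H1 and H5, and consider any one of the following classes of problems.
\begin{itemize}
\item[a)] The set $C$ is a half-space, the mixed constraints are linear and regular, and $g$ is linear.
\item[b)] The set $C$ is a half-space, and $h$ is scalar and convex with $\nabla_uh\ne0$ everywhere. Both $h$ and $g$ are $C^1$ and piecewise quadratic.
\item[c)] The set $C$ is a Euclidean ball, the mixed constraints are linear and regular, and $g$ is convex quadratic.
\item[d)] The set $C$ is $\R_+^l\times\R^{n-l}$, the only constraint is that $u$ lies in a fixed box, and $g$ is linear.
\end{itemize}
The class contains fixed rational data $f,C,h,g$ with the following property. From each Turing machine $\TM$ one can compute a rational vector $x_0$ such that the rest process is a weak local minimizer of $(P)$ if and only if $\TM$ does not halt.

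For rational problems of class a), optimality of the rest process is $\Pi_1^0$-complete.
\end{theorem}

The proof is given in section \ref{sec:proof}.

\begin{remark}
\begin{itemize}
\item In each class, a necessary condition that an algorithm can decide is satisfied by some non-minimizer. Likewise, no recursively enumerable family of finitely checkable sufficient conditions, of whatever order, certifies every minimizer.
\item The constraints in b) and d) are also regular in the sense of \cite{CKS}. Class c) shows that a flat boundary is not needed. Class d) is a linear case of the polyhedral model of \cite{CMN}, with the initial point free on a ray.
\end{itemize}
\end{remark}

\section{Non-regular mixed constraints}\label{sec:nonreg}

We now allow any matrices $D,E$. In particular, some of the constraints may be pure state constraints. Let $\mathcal R(x_0)$ be the set of endpoints $x(1)$ of the admissible processes that start at the point $x_0$.

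\begin{definition}
A closed set $K\subset\R^d$ is {\it effectively closed} if a program can list open rational boxes whose union is the complement of $K$. A real number is {\it left-computable} if it is the supremum of a computable sequence of rationals.
\end{definition}

\begin{theorem}\label{thm:univ}
Let $d\ge1$. There are rational data satisfying H1--H3, with $A$ nilpotent, a coordinate projection $\pi:\R^n\to\R^d$, and a rational affine map $x_0:[0,1]\times[0,1]^d\to C$ with the following properties.
\begin{itemize}
\item[1.] Boundedness: the admissible controls from the points $x_0(a,\xi)$ are uniformly bounded, and $\mathcal R(0)=\{0\}$.
\item[2.] Universality: for every compact $K\subset[0,1]^d\times[0,1]^d$ there is $a\in[0,1]$ such that, for all $\xi\in[0,1]^d$,
\begin{equation}\label{eq:univ}
\pi\,\mathcal R(x_0(a,\xi))=\{\eta:(\xi,\eta)\in K\}.
\end{equation}
\item[3.] Rational parameters: \eqref{eq:univ} holds with some rational $a$ if and only if $K$ is effectively closed. Such an $a$ can be computed from a program for $K$.
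\end{itemize}
\end{theorem}

Consider any control system in $\R^d$, with any nonlinear drift, sweeping set and constraints. If its set of endpoint pairs is compact, the theorem reproduces that set exactly, up to rescaling, by the choice of one initial coordinate. Without the relation $vx_1=0$, the left side of \eqref{eq:univ} would always be convex.

The following converse, also proved in section \ref{sec:proof}, shows that no rational system with bounded controls can produce more.

\begin{proposition}\label{prop:eff}
Assume H1--H3 with rational data. Let $x(0)$ range over a rational polytope in $C$, and add rational bounds $|u_i|\le R$. Then every rational linear image of the set of admissible pairs $(x(0),x(1))$ is compact and effectively closed. A program for it can be computed from the data.
\end{proposition}

\begin{corollary}\label{cor:value}
Assume H1--H4, and let $C_0$ be a point.
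\begin{itemize}
\item[1.] For each $d$ there is one rational problem whose value function $V$ has the following property. Every lower semicontinuous function from $[0,1]^d$ to $[0,1]$ equals $V(x_0(a,\cdot))$ for some $a$.
\item[2.] A number in $[0,1]$ is the optimal value of a rational problem with bounded controls if and only if it is left-computable. In particular, some such values are not computable.
\item[3.] Every nonempty compact subset of $[0,1]^d$ is a projection of the set of optimal endpoints of a problem with regular constraints. Some rational regular problem has minimizers, but none with a computable endpoint.
\end{itemize}
\end{corollary}

\prf 1. Given the function $V_0$, apply Theorem \ref{thm:univ} to $K=\{(\xi,\eta):\eta_1\ge V_0(\xi)\}$, and take the cost $\eta_1$.

2. If $V_0$ is a left-computable constant, this $K$ is effectively closed. Conversely, by Proposition \ref{prop:eff} the attainable costs form an effectively closed subset of some interval $[-R',R']$, with $R'$ computable. A rational $r\ge -R'$ lies below the minimum exactly when finitely many listed intervals cover $[-R',r]$. So the minimum is left-computable, uniformly in the data. The sum of $4^{-j}$ over the indices $j\ge1$ of halting machines is left-computable and not computable.

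3. Realize the set by \eqref{eq:univ}, with $K$ independent of $\xi$, and start at $x_0(a,0)$. Add a control $e\ge0$, relax each constraint to $h_j\le e$, and minimize the terminal value of the new state $\int_0^te$. These constraints are regular. The minimizers are exactly the former admissible processes. For the last claim, take two disjoint recursively inseparable, recursively enumerable sets (see \cite{Soare}). The numbers $\sum_{j\in S}2\cdot3^{-j}$, where $S$ separates them, form a nonempty effectively closed set without computable points.\eprf

\begin{corollary}\label{cor:opt}
Assume H1--H5.
\begin{itemize}
\item[1.] For rational problems, optimality of the rest process is $\Pi^0_2$-complete.
\item[2.] There are fixed rational $f,h,g$ and a rational affine map $\xi\mapsto x_0(\xi)$ on $[0,1]$ such that the rest process is optimal if and only if $\xi$ is irrational.
\item[3.] In this family, let $\mathcal M_1,\mathcal M_2,\dots$ be closed sets of parameters whose union contains every $\xi$ for which the rest process is optimal. Then some $\mathcal M_j$ contains an interval, and hence parameters for which it is not optimal.
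\end{itemize}
\end{corollary}

\prf Use Theorem \ref{thm:univ} with $d=1$ and the cost $-\pi x(1)$. The rest process is optimal exactly when $K$ contains no point $(\xi,\eta)$ with $\eta>0$.

1. Let $K$ be the product of $[0,1]$ with the set
\[
\{0\}\cup\{2^{-j}:\TM\text{ does not halt on input }j\}.
\]
It is effectively closed, uniformly in $\TM$. For $\xi=0$, the rest process is optimal if and only if $\TM$ halts on all inputs.

For the upper bound, scaling allows us to impose $|u_i|\le1$ and $x(0)\in C\cap[0,1]x_0$. The optimal value is then the supremum of a computable sequence $(r_j)$. Optimality reads $\forall i\,\exists j:\ r_j>-1/i$.

2. Let $K$ consist of $[0,1]\times\{0\}$ and the points $(i/j,1/j)$, for integers $0\le i\le j$ with $j\ge1$. This set is compact and effectively closed.

3. The sets $\mathcal M_j$ and the rational points cover $[0,1]$, so Baire's theorem applies.\eprf

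\begin{remark}
\begin{itemize}
\item Part 3 of Corollary \ref{cor:opt} involves no notion of algorithm. Given a multiplier rule, let $\mathcal M_j$ be the set of parameters for which the rest process has multipliers of norm at most $j$. Call the rule {\it closed} if all these sets are closed. This is the case when the multipliers lie in a dual space, such as the measures or the charges, and the conditions survive bounded weak$^*$ limits as the data converge. No closed rule is both necessary and sufficient.
\item By Corollary \ref{cor:value}, no computable penalization or discretization scheme can approximate the optimal values of all these problems with computable error bounds that tend to zero.
\end{itemize}
\end{remark}

\section{Proof of Theorems \ref{thm:reg} and \ref{thm:univ}}\label{sec:proof}

There are seven steps. The first four build the system and estimate its errors. The fifth proves the upper bounds, and the last two deduce the theorems.

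In the construction, every system contains a constant state $\sigma\ge0$ that fixes the scale. Constraints $\ell_j(x,u)\le0$ that are imposed at all times are called {\it permanent}. The {\it defect} of a process is
\[
\nu=\max_j\ \sup_J\int_J\ell_j(x,u)\,dt\ \ge0,
\]
where $J$ runs over the subintervals of $[0,1]$. Thus $\nu=0$ exactly when the permanent constraints hold a.e. The letter $c$ denotes positive constants that do not depend on the process, on $\sigma$, or on the index $k$ used below.

Suppose that $\int_J\ell\le\epsilon$ for all subintervals $J$ of an interval $I$, and that $\varpi\ge0$ has bounded variation. Then
\begin{equation}\label{eq:bv}
\int_I\varpi\,\ell\le(\sup\varpi+\operatorname{Var}\varpi)\,\epsilon .
\end{equation}
Indeed, for almost every $r>0$ the set $\{\varpi>r\}$ is, up to a null set, a union of $n(r)$ intervals, and $\int_0^\infty n(r)\,dr\le\sup\varpi+\operatorname{Var}\varpi$.

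\medskip
\noindent{\bf 1) A chattering clock with rational data.}

For $s>0$, let $U(s)=(-1)^i$ on $(7^i,7^{i+1})$, $i\in\mathbb Z$. Put $m_j(s)=\int_0^sr^{j-1}U(r)\,dr$. From $m_j(7s)=-7^jm_j(s)$ we get
\[
m_j(s)=\frac1j\Big(s^j-\frac{2\cdot7^j}{7^j+1}\Big),\qquad 1\le s\le7 .
\]
Let $X=sm_1-m_2$. Then $X'=m_1$, $X''=U$ and $X(7s)=-49X(s)$. On $[1,7]$,
\[
X(s)=\tfrac12\big(s-\tfrac7{10}\big)\big(s-\tfrac{14}5\big),\qquad X'(s)=s-\tfrac74 .
\]
Hence the signs of $X$ and $X'$ are
\[
U_0(s)=U(5s/14),\qquad U_1(s)=U(4s/7).
\]
The positive zeros of $X$ are simple. For $s>0$, we have $X\le0$ exactly on the intervals $49^i[2/5,14/5]$.

Define
\[
P(s)=\int_0^s(s-r)rU_0(r)\,dr-\beta\int_0^sr^2U_1(r)\,dr,
\]
where $\beta$ is the rational number for which $P(7)=0$:
\[
\beta=\frac{(14/5)^3\big(\frac52m_2(\frac52)-m_3(\frac52)\big)}{(7/4)^3\,m_3(4)} .
\]
The numerator lies in $(17,18)$ and the denominator in $(110,111)$. So $0<\beta<1/6$.

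\begin{lemma}\label{lem:sign}
We have $P=-|P|\,U$ a.e.
\end{lemma}

\prf Since $P(7s)=-343P(s)$, we have $P(1)=0$, and it suffices to show that $P<0$ on $(1,7)$. We compute
\[
P'(s)=\int_0^srU_0(r)\,dr-\beta s^2U_1(s).
\]
Thus $P'(7)=(14/5)^2m_2(5/2)-49\beta>16-49/6>0$, and $P'(1)=-P'(7)/49<0$.

On $(1,14/5)$ we have $P''=-s\pm2\beta s<0$, apart from a downward jump of $P'$ at $7/4$. So $P$ is concave there, and negative on $(1,14/5]$. On $(14/5,7)$ we have $P''=(1-2\beta)s>0$. Since $P(14/5)<0=P(7)$, the function is negative there too.\eprf

For rational $\rho>0$, put $X_\rho(s)=\rho^2X(s/\rho)$. From now on $s=1-t$, and a prime on a function of time means $d/ds$.

The {\it clock of phase $\rho$} has states $\varphi,\dot\varphi$ and controls $\alpha,\alpha_0,\alpha_1$. Its dynamics and permanent constraints are
\begin{equation}\label{eq:clock}
\ddot\varphi=\alpha,\qquad |\alpha|\le\sigma,\quad|\varphi|\le\alpha_0,\quad|\dot\varphi|\le\alpha_1 .
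\end{equation}
At $t=0$ we set $(\varphi,\varphi')=\sigma(X_\rho(1),X_\rho'(1))$. A chain of three more integrators produces the {\it budget}
\[
b_\rho(t)=\int_0^t\big[(t-r)\alpha_0(r)+\beta(t-r)^2\alpha_1(r)\big]dr-\sigma c_\rho,
\]
where
\[
c_\rho=\int_0^1\big(s|X_\rho|+\beta s^2|X_\rho'|\big)\,ds .
\]
The last integrand is piecewise polynomial, with rational coefficients and breakpoints, and it is multiplied by $343$ under $s\mapsto7s$. Summing a geometric series shows that $c_\rho$ is rational.

The {\it gate} of the clock is $\gamma_\rho=\alpha_0+\varphi$.

\begin{lemma}\label{lem:clock}
\begin{itemize}
\item[(i)] Every process satisfies $b_\rho(1)\ge-c\nu$. On each closed time interval $J$ where $X_\rho(1-t)\le0$,
\[
\Big(\min_Js\Big)\int_J\gamma_\rho\,dt\le b_\rho(1)+c\nu .
\]
\item[(ii)] The process $\varphi=\sigma X_\rho$, $\alpha_0=|\varphi|$, $\alpha_1=|\dot\varphi|$ satisfies \eqref{eq:clock}. It has $b_\rho(t)\le b_\rho(1)=0$ and $\gamma_\rho=2\sigma(X_\rho)_+$.
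\end{itemize}
\end{lemma}

\prf Part (ii) is immediate. For (i), replace $U,U_0,U_1,P$ by their dilates $U(s/\rho)$, $U_i(s/\rho)$ and $\rho^3P(s/\rho)$. The formula for $P$ and Lemma \ref{lem:sign} remain valid.

Let $\delta=\varphi-\sigma X_\rho$. Both $\delta$ and $\delta'$ vanish at $s=1$. Two integrations by parts give
\[
\int_0^1\big(sU_0\delta+\beta s^2U_1\delta'\big)=\int_0^1P\delta''=\int_0^1|P|(\sigma-U\alpha).
\]
Therefore
\begin{align}
b_\rho(1)=\int_0^1\big[&s(\alpha_0-U_0\varphi)+\beta s^2(\alpha_1-U_1\varphi')\nonumber\\
&+|P|(\sigma-U\alpha)\big]\,ds .\label{eq:cert}
\end{align}
The right side has the form $-\sum_j\int\varpi_j\ell_j$, summed over the six inequalities in \eqref{eq:clock}. The weights $\varpi_j$ are nonnegative. They have bounded variation, because their oscillations decrease geometrically as $s\to0$. So \eqref{eq:bv} gives $b_\rho(1)\ge-c\nu$.

The weight of the inequality $-\gamma_\rho\le0$ is $s\mathbf 1_{\{U_0=-1\}}$. Subtract $(\min_Js)\mathbf 1_J$ from it. The result is nonnegative a.e., and its variation is bounded independently of $J$. Applying \eqref{eq:bv} again proves the second inequality.\eprf

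\noindent{\bf 2) Switching constraints on and off.}

Let $q=1/49$. For $k\ge0$, {\it period $k$} is the time interval $[1-q^k,1-q^{k+1}]$. We parametrize it by
\[
t_k(\theta)=1-q^k\big(1-(1-q)\theta\big),\qquad0\le\theta\le1 .
\]
A {\it window} $W\subset[0,1]$ is a nonempty finite union of nondegenerate closed rational intervals that contains both or neither of $0$ and $1$. The {\it scheduled constraint} $(\ell,W)$ requires $\ell(x,u)\le0$ on every $t_k(W)$. Here $\ell$ is a rational linear form.

\begin{lemma}\label{lem:gate}
Let a system have finitely many permanent and scheduled constraints, and let $\Lambda>0$. One can adjoin finitely many clocks and replace the scheduled constraints by rational permanent ones so that the following holds. Let $b$ be the sum of the budgets, let $\nu$ be the defect in the new system, and put $\Delta=\nu+b(1)_+$.
\begin{itemize}
\item[(i)] Every process of the new system satisfies $\Delta\le b(1)+c\nu$. For each scheduled constraint $(\ell,W)$ and each interval $J\subset t_k(W)$,
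\[
\int_J\ell\,dt\le c\,q^{-k}\Delta .
\]
\item[(ii)] Let a process satisfy all the original constraints. Suppose that in period $k$ each scheduled form $\ell$ is Lipschitz in $\theta$ with constant $\Lambda\sigma q^{2k}$. Then the process extends to an admissible process of the new system with $b\le b(1)=0$. The added controls are bounded by $c\sigma$.
\end{itemize}
\end{lemma}

\prf Split each window into rational intervals $I$ so short that $1-t_0(I)=[s_1,s_2]$ with $s_1<s_2<7s_1$. For each $I$, adjoin the clocks of phases $\rho_1=5s_1/2$ and $\rho_2=5s_2/14$. Impose the permanent constraint
\begin{equation}\label{eq:bigM}
\ell\le M(\gamma_{\rho_1}+\gamma_{\rho_2}),
\end{equation}
with an integer $M$ chosen below.

We have $X_{\rho_1}\le0$ exactly on the intervals $49^i[s_1,7s_1]$, and $X_{\rho_2}\le0$ exactly on the intervals $49^i[s_2/7,s_2]$. So both are nonpositive exactly on the intervals $49^i[s_1,s_2]$.

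For (ii), run the clocks as in Lemma \ref{lem:clock}(ii). At time $t_k(\theta)$ the sum of the two gates is $\sigma q^{2k}\gamma_I(\theta)$, where $\gamma_I\ge0$ does not depend on $k$. Since the zeros of $X$ are simple,
\[
\operatorname{dist}(\theta,I+\mathbb Z)\le c\,\gamma_I(\theta).
\]
The condition on the endpoints of $W$ then gives $\operatorname{dist}(\theta,W)\le c\gamma_I(\theta)$. On the other hand, $\ell\le\Lambda\sigma q^{2k}\operatorname{dist}(\theta,W)$. So \eqref{eq:bigM} holds once $M\ge c\Lambda$.

For (i), Lemma \ref{lem:clock}(i) gives $b(1)\ge-c\nu$, and hence $\Delta\le b(1)+c\nu$. It also gives $b_\rho(1)\le b(1)+c\nu$ for each clock. On an interval $J\subset t_k(I)$ we have $s\ge q^{k+1}$. So the integral over $J$ of each of the two gates is at most $cq^{-k}\Delta$. By \eqref{eq:bigM}, $\int_J\ell\le\nu+cq^{-k}\Delta$. It remains to add over the finitely many intervals $I$.\eprf

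\noindent{\bf 3) Iterating a piecewise linear map with one wall.}

Let $F$ be a map of a Euclidean space into itself that is built from finitely many rational linear forms and positive parts. It is Lipschitz and positively homogeneous. Choose a rational $\kappa>0$ with $\kappa\operatorname{Lip}F\le q^3$.

The assignment $\hat z\leftarrow\kappa F(\hat z)$ can be written as a list of instructions on registers $z=(z_1,\dots,z_N)$:
\[
z_j\leftarrow a_j(z)\quad\text{or}\quad z_j\leftarrow a_j(z)_+,\qquad j=1,\dots,N .
\]
Here $a_j$ is a rational linear form that does not involve $z_j$, and $\hat z$ consists of the last registers. The first instructions compute $F(\hat z)$ in auxiliary registers. The remaining ones copy $\kappa$ times the result into $\hat z$.

Take the states $y=x_1$, $w$ and $z$, with dynamics
\[
\dot y=u_0+v,\qquad\dot w=u_w,\qquad\dot z_j=u_j .
\]
Initially $y=\sigma$, while $w$ and the auxiliary registers vanish.

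Divide $[0,1]$ into $4N+2$ equal closed cells. The first cell is called $I_0$, and the last is left idle. Between them, instruction $j$ receives four consecutive cells $I_j^1,\dots,I_j^4$, in the order of $j$. For each $j$ we schedule the following constraints.
\begin{itemize}
\item[S1] $u_j=0$ on all cells other than $I_j^3$.
\item[S2] $w=y$ on $I_j^2$.
\item[S3] $u_w=u_0$ and $u_0\le0$ on $I_j^2\cup I_j^3\cup I_j^4$.
\item[S4] $u_w=0$ and $w=a_j(z)$ on $I_j^4$. On the same cell, $z_j=w$ if the instruction is linear, and $z_j=y$ if it takes a positive part.
\end{itemize}

\begin{lemma}\label{lem:sim}
\begin{itemize}
\item[(i)] Suppose that a process satisfies $\int_J\ell\le q^{-k}\delta$ for every $(\ell,W)$ in S1--S4, every $k$, and every interval $J\subset t_k(W)$. Then, for $t\in t_k(I_0)$,
\begin{equation}\label{eq:sim}
\big|\hat z(t)-\kappa^kF^k(\hat z(0))\big|\le c\,q^{-2k}\delta .
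\end{equation}
\item[(ii)] If $|\hat z(0)|\le c\sigma$, some process satisfies S1--S4. In period $k$, its states $y,w,z$ and its controls are bounded by $c\sigma q^{2k}$ and are Lipschitz in $\theta$ with that constant. Each register moves monotonically between its successive values.
\end{itemize}
\end{lemma}

\prf (i) Work in period $k$, and identify cells with their images under $t_k$. Put $\epsilon=q^{-k}\delta$ and $\epsilon'=q^{-2k}\delta$. Each cell has length comparable to $q^k$. By S2 and the mean value theorem, there is $t'\in I_j^2$ with $|w(t')-y(t')|\le c\epsilon'$.

Let $t\in I_j^4$. By S3,
\[
\Big|w(t)-w(t')-\int_{t'}^tu_0\Big|\le\epsilon,\qquad0\le\max_{t'\le r\le t}\int_r^tu_0\le\epsilon .
\]
Formula \eqref{eq:sk} therefore gives $|y(t)-w(t)_+|\le c\epsilon'$.

By S1 and S4, the state $w$ and all the registers vary by at most $\epsilon$ on $I_j^4$. Averaging the remaining equalities of S4 over this cell shows that instruction $j$ is executed with error at most $c\epsilon'$. By S1, register $j$ varies by at most $\epsilon$ on each side of $I_j^3$.

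There are finitely many instructions, and they are Lipschitz. Hence
\[
\big|\hat z(t_{k+1}(0))-\kappa F(\hat z(t_k(0)))\big|\le c\,q^{-2k}\delta .
\]
The map $\kappa F$ is a contraction, and its $k$th iterate is $\kappa^kF^k$. Summing the errors and using S1 on $I_0$ gives \eqref{eq:sim}.

(ii) On $I_j^1$, move $y$ and $w$ to the common value $|a_j(z)|$. This needs no reaction. On $I_j^3$, lower $w$ to $a_j(z)$ with $u_0=u_w$, so that $y=w_+$. On the same cell, move $z_j$ to its new value. All other controls are zero.

For each controlled move, use the profile $3r^2-2r^3$, $0\le r\le1$, rescaled to the cell. Then S1--S4 hold and the controls are continuous. Since $\kappa\operatorname{Lip}F\le q^3$, all values that occur in period $k$ are $O(\sigma q^{3k})$. The cells have length comparable to $q^k$, and the bounds follow.\eprf

\noindent{\bf 4) Coding a compact set.}

The next lemma adapts the coding of \cite{Moore} and \cite{KCG} to real inputs.

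\begin{lemma}\label{lem:code}
For each $l\ge1$ there is a map $F$ as in step 3, with nonnegative first component, that has the following property. Put
\[
\hat z_0(a,\omega,\eta)=(0,1,1,0,0,a,\omega,\eta),\qquad\eta\in[0,1]^l .
\]
Call this point {\it safe} if the first component of $F^k(\hat z_0)$ vanishes for all $k$. For every compact $K\subset[0,1]^l$ there is $a\in[0,1]$ such that
\[
K=\{\eta:\hat z_0(a,\omega,\eta)\text{ is safe for some }\omega\in[0,1]\}.
\]
If $0\in K$, then $\hat z_0(a,0,0)$ is safe. If $K$ is effectively closed, a rational $a$ can be computed from a program for $K$.
\end{lemma}

\prf Code a stack of bits $i_1i_2\dots$ by the number $r=\sum_j2i_j3^{-j}$. The top bit is $0$ if $r\in[0,1/3]$, and $1$ if $r\in[2/3,1]$. Popping and pushing a bit $i$ are the maps $r\mapsto3r-2i$ and $r\mapsto(r+2i)/3$.

Consider a machine with a finite control and four stacks. Two stacks, initially zero, are the halves of a Turing tape. The other two start at $a$ and $\omega$ and are only popped. The machine also carries the vector $\eta$.

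It first reads a prefix $1^j0$ from $a$. This prefix selects the $j$th oracle program, and the rest of $a$ is the oracle, which is copied to the tape as needed. At stage $k=1,2,\dots$ the machine does two things.
\begin{itemize}
\item It pops a vector $\mathbf i$ of $l$ bits from $\omega$ and replaces $\eta$ by $2\eta-\mathbf i$, one coordinate at a time. The bits popped so far, read as binary digits, define a closed dyadic cube $Q_k$ of side $2^{-k}$.
\item It runs the selected program for $k$ steps and reads the output as a list of open rational boxes. It halts if one of these boxes contains $Q_k$.
\end{itemize}

A configuration is a vector $\zeta$ made of the control state (an integer, initially $1$), the four stacks, and $\eta$. Fix a non-halting control state and the four top bits, and require $\eta\in[0,1]^l$. This defines a compact rational box $Z_j$, on which one step of the machine is a rational affine map $G_j$. These finitely many boxes are pairwise disjoint. Let $Z$ be their union.

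Given $K$, choose a program and an oracle that list open rational boxes whose union is the complement of $K$. Let $a$ be their code. If $K$ is effectively closed, take the zero oracle, so that $a$ is rational.

Suppose that the orbit of $(1,0,0,a,\omega,\eta)$ stays in $Z$. Then every stage is completed. The updated vectors stay in $[0,1]^l$, so the initial $\eta$ lies in every $Q_k$. If $\eta\notin K$, some listed box would contain $Q_k$ for large $k$, and the machine would halt. Hence $\eta\in K$.

Conversely, let $\eta\in K$, and let $\omega$ code binary expansions of its coordinates. No listed box contains any $Q_k$, so the orbit stays in $Z$. For $\eta=0$ this choice is $\omega=0$.

Finally, introduce a variable $\varsigma$ and write each affine function of $\zeta$ as a linear form in $(\varsigma,\zeta)$ evaluated at $\varsigma=1$. Let $d_j$ be the sum of the positive parts of the inequalities that define $Z_j$. Put
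\[
F(\hat z_1,\varsigma,\zeta)=\Big(\min_jd_j,\ \varsigma,\ \max_j(G_j-M d_j)\Big),
\]
where the subtraction and the maximum are componentwise. Maxima and minima can be expressed through positive parts. The boxes are compact and disjoint. So, for a large integer $M$ and $\varsigma=1$, the last entry equals $G_j$ on $Z_j$. The first entry vanishes exactly on $Z$. Thus $\hat z_0$ is safe exactly when the orbit stays in $Z$.\eprf

\noindent{\bf 5) Upper bounds.}

We first prove Proposition \ref{prop:eff}. Parametrize the processes by $x(0)$ and the primitive $\int_0^tu$. In the uniform norm these parameters form a compact set, and finite nets of rational points and rational step controls can be constructed for it.

By \eqref{eq:lip}, the trajectory and the defect $\nu$ are Lipschitz functions of the parameters, with computable constants. Let $T$ be the given linear map, and put
\[
\Phi(\eta)=\min\big\{|T(x(0),x(1))-\eta|+\nu\big\},
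\]
with the minimum taken over all parameters. This function is computable and $1$-Lipschitz. Its zero set is the image in question, which is bounded and hence compact. To exhaust the complement, list the open rational boxes whose diameter is smaller than the value of $\Phi$ at their center. This proves the proposition.

Next we show that optimality is $\Pi_1^0$ in class a) of Theorem \ref{thm:reg}. Suppose that an admissible process has negative cost, and let $Eu^\circ<0$. Add $\epsilon\exp(rt)u^\circ$ to its control. By \eqref{eq:lip}, the state at time $t$ changes by at most $c\epsilon\exp(rt)/r$.

Take $r$ large and then $\epsilon$ small. The constraints now hold with a uniform strict margin, and the cost is still negative. Average the control over a fine uniform mesh, and round its values and the initial point in $C_0$ to rationals. By \eqref{eq:lip} and the uniform continuity of $x$, the strict inequalities persist.

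So the rest process fails to be optimal exactly when some rational initial point and rational step control satisfy these strict inequalities. Such data can be enumerated, and strict inequalities between computable numbers can be confirmed in finite time. Hence optimality is $\Pi^0_1$.

\medskip
\noindent{\bf 6) Proof of Theorem \ref{thm:univ}.}

Apply step 3 to the map of Lemma \ref{lem:code} with $l=2d$, and write its real input as $(\xi,\eta)$. Start from $\hat z(0)=\sigma\hat z_0(a,0,\xi,0)$.

We let the control choose $(\omega,\eta)$ during the first cell $[0,\tau]=t_0(I_0)$. For this purpose add
\[
\ddot\lambda=\mu,\qquad0\le\mu\le\sigma,\quad\lambda\ge0,\quad\dot\lambda\le0,
\]
with $\lambda(0)=\sigma\tau^2/2$ and $\dot\lambda(0)=-\sigma\tau$. Since
\[
\lambda(\tau)=\int_0^\tau(\tau-t)(\mu-\sigma)\,dt,
\]
these constraints force $\mu=\sigma$ on $[0,\tau]$. Then $\dot\lambda(\tau)=0$, which forces $\mu=0$ afterwards. This $\mu$ does satisfy the constraints.

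Add $d+1$ states $(\omega,\eta)$ that start at zero, and whose velocities are controls with values in $[0,\mu/\tau]$. Add the same velocities to the right sides of the corresponding register equations. Constraint S1 still refers only to the controls $u_j$. For $\sigma=1$, the pair $(\omega,\eta)$ can take any value in $[0,1]^{d+1}$ at time $\tau$, and it is constant from then on.

Apply Lemma \ref{lem:gate}. Choose $\Lambda$ large enough for the processes that load $(\omega,\eta)$ at constant speed and then continue as in Lemma \ref{lem:sim}(ii). Finally, add the permanent constraints
\[
b\le0,\qquad\hat z_1\le0,\qquad|u_i|\le R\sigma\ \text{ for every control},
\]
with $R$ large enough for the same processes.

Let $x_0(a,\xi)$ be the full initial state for $\sigma=1$, and let $\pi x=\eta$. The drift consists of chains of integrators, so $A$ is nilpotent. Property 1 follows from the last constraints.

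Given $K$, take $a$ from Lemma \ref{lem:code}. An admissible process from $x_0(a,\xi)$ has $\Delta=0$, so it satisfies S1--S4. Thus $\hat z(\tau)=\hat z_0(a,\omega,\xi,\eta)$, where $\eta=\pi x(1)$. The proof of Lemma \ref{lem:sim}(i), started at $\tau$ with $\delta=0$, gives
\[
\hat z(t_k(0))=\kappa^kF^k(\hat z(\tau)),\qquad k\ge1 .
\]
Since $\hat z_1\le0$, the point $\hat z(\tau)$ is safe. Hence $(\xi,\eta)\in K$.

Conversely, let $(\xi,\eta)\in K$. Load $\eta$ and an $\omega$ that makes the point safe, and continue as in Lemma \ref{lem:sim}(ii). Then $\hat z_1\equiv0$, and Lemma \ref{lem:gate}(ii) provides an admissible process. This proves property 2.

Property 3 follows from Lemma \ref{lem:code} and Proposition \ref{prop:eff}, since $\xi$ is a block of coordinates of $x(0)$.\eprf

\noindent{\bf 7) Proof of Theorem \ref{thm:reg}.}

Use Lemma \ref{lem:code} with $l=1$. Given $\TM$, consider the program that lists nothing until $\TM$ halts, and then lists all open rational intervals. Let $a$ be its rational code. The point $\hat z_0(a,0,0)$ is safe exactly when $\TM$ does not halt.

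Take the system of step 3 with $\hat z(0)=\sigma\hat z_0(a,0,0)$. Add a control $\chi$ with the permanent constraint $\chi\le\hat z_1$. Schedule $\chi\le0$ outside the open middle third of $I_0$. Three more integrators produce the terminal quantity
\[
\Gamma=\int_0^1(1-t)^2\chi(t)\,dt .
\]

The {\it nominal process} is that of Lemma \ref{lem:sim}(ii), with $\chi$ equal to $\hat z_1$ times a fixed tent function of $\theta$. The tent has height $1$ and is supported in that middle third. This process satisfies all the constraints, because $\hat z_1\ge0$.

Apply Lemma \ref{lem:gate}, and then add the bounds $|u_i|\le R\sigma$ for every control. Choose $\Lambda$ and $R$ large enough for the nominal process. Let $\ell_j\le0$ be the resulting list of permanent constraints. Only the initial state $\sigma x_0$ depends on $\TM$.

If $\TM$ halts and $\sigma>0$, the nominal process is admissible and has
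\begin{equation}\label{eq:halt}
b(1)=0,\qquad\Gamma>0 .
\end{equation}

Suppose that $\TM$ does not halt, and take any process, admissible or not. Lemmas \ref{lem:gate}(i) and \ref{lem:sim}(i) give $|\hat z_1|\le cq^{-2k}\Delta$ on $t_k(I_0)$, which has length at most $q^k$. Together with the two constraints on $\chi$, this yields $\int_J\chi\le cq^{-k}\Delta$ for every interval $J$ in period $k$.

By \eqref{eq:bv}, period $k$ contributes at most $cq^k\Delta$ to $\Gamma$. Summing over $k$ and recalling Lemma \ref{lem:gate}(i), we obtain
\begin{equation}\label{eq:key}
\Gamma\le c_1\Delta,\qquad\Delta\le b(1)+c_2\nu .
\end{equation}
The positive integers $c_1,c_2$ do not depend on $\TM$ or on $\sigma$. We now treat the four classes.

\smallskip
{\it Class a).} Add a control $e\ge0$ and a state with terminal value $\mathcal E=\int_0^1e$. Replace each constraint by $\ell_j\le e$. The new constraints are regular, with $u^\circ$ in the direction of $e$. Take
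\[
g_a=c_1\big(b(1)+c_2\mathcal E\big)-\Gamma .
\]
For admissible processes, the defect of the original list satisfies $\nu\le\mathcal E$. If $\TM$ does not halt, \eqref{eq:key} gives $g_a\ge0$. If $\TM$ halts, the nominal process with $e=0$ has negative cost by \eqref{eq:halt}. It tends to the rest process in $L^\infty$ as $\sigma\to0$. With step 5, this also proves $\Pi^0_1$-completeness.

\smallskip
{\it Class b).} With the same new control and state, take
\[
h=\sum_j(\ell_j)_+^2-e,\qquad g=2c_1^2\big(\mathcal E+b(1)_+^2\big)-\Gamma_+^2 .
\]
The Cauchy--Schwarz inequality gives $\nu^2\le\mathcal E$. If $\TM$ does not halt, then $g\ge c_1^2\Delta^2-\Gamma_+^2\ge0$. If it halts, the nominal process with $e=0$ again has negative cost.

\smallskip
{\it Class c).} Keep the drift and constraints of class a), and take
\[
C=\{|x-\eone|\le1\}=\{x_1\ge|x|^2/2\}.
\]
Since $y(0)=\sigma$, the set $C_0$ is a nontrivial segment. Denote by $x_\sigma$ and $x_e$ the coordinates that held $\sigma$ and $\int e$. Here $\sigma$ means $x_\sigma(0)$, and $\mathcal E$ still means $\int_0^1e$. The cost is
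\[
g=g_a+x_e+c_3x_\sigma^2,
\]
with $c_3$ chosen below.

The reaction term is now $v(\eone-x)$, with $0\le v\le|Ax+Bu|$. Let $S=|x(0)|+\|u\|_{L^1}$. Since $0\in C$, the reaction does not increase $|x|$. Gronwall's lemma gives
\[
\|x\|_\infty+\|\dot x\|_{L^1}+\|v\|_{L^1}\le cS .
\]
The function $x-\frac12|x|^2\eone$ solves \eqref{eq:lcs} with an additional forcing term whose $L^1$ norm is at most $cS^2$. Let $\tilde x$ be the half-space trajectory with the same control and the initial state $x(0)$. By \eqref{eq:lip},
\begin{equation}\label{eq:ball}
\|x-\tilde x\|_\infty\le cS^2 .
\end{equation}

We have $\dot x_\sigma=-vx_\sigma$, so $\sigma/2\le x_\sigma\le\sigma$ near the rest process. For admissible processes, the constraints $|u_i|\le Rx_\sigma+e$ on the original controls then give $S\le c(\sigma+\mathcal E)$. By \eqref{eq:ball}, the defect of $(\tilde x,u)$ for the list $\ell_j$ is at most $\mathcal E+cS^2$.

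If $\TM$ does not halt, \eqref{eq:key} and \eqref{eq:ball} yield
\[
g(x(1))\ge\mathcal E+c_3\sigma^2/4-c(\sigma^2+\mathcal E^2),
\]
with $c$ independent of $c_3$. For an integer $c_3\ge4c$, this is nonnegative near the rest process.

If $\TM$ halts, use the nominal controls with $e=c\sigma^2$, for $c$ large and $\sigma$ small. By \eqref{eq:ball} this process is admissible. Its cost is a fixed negative multiple of $\sigma$, plus $O(\sigma^2)$.

\smallskip
{\it Class d).} Drop the constraints $\ell_j\le0$. For each $j$, add a control $e_j\ge0$ and two states $y_j^\pm$. They start at zero, have drifts $\pm(\ell_j+e_j)$, and are swept by $\R_+$.

Let $Y_j(t)=\int_0^t(\ell_j+e_j)$. By \eqref{eq:sk},
\[
y_j^+(1)+y_j^-(1)=\max Y_j-\min Y_j\ge\sup_J\int_J\ell_j .
\]
In $g_a$, replace $\mathcal E$ by $\sum_j(y_j^+(1)+y_j^-(1))$. If $\TM$ does not halt, the cost is nonnegative by \eqref{eq:key}. If it halts, the nominal process with $e_j=-\ell_j$ has negative cost.

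Finally, restrict each $e_j$ to $[0,1]$ and each other control to $[-1,1]$. Both conclusions persist, since $\sigma$ may be taken small. This completes the proof.\eprf

\section{Conclusion}\label{sec:concl}

With linear data, the single relation $v\psi(x)=0$ can be dropped from the test of the rest process under a joint linear independence condition. Combined with regular mixed constraints, it makes first-order optimality undecidable. Combined with non-regular ones, it produces every compact endpoint relation and rules out any closed multiplier rule that is both necessary and sufficient. These results do not affect the validity of known necessary conditions. They show that an algorithmic test for optimality needs hypotheses beyond regularity of $h$.

The dimensions of our systems are fixed but large, and we have not tried to minimize them. Two decision problems remain open. The first has one wall, a linear cost and linearly independent rows of $E$, with the first row of $B$ in their span. The second is the convex problem that remains when the wall is removed.

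\begin{thebibliography}{99}

\bibitem[Asarin and Maler(1998)]{AM}
E. Asarin and O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. {\it J. Comput. System Sci.}, 57, 1998.

\bibitem[Becerril and Cortez(2026)]{BC}
J.A. Becerril and K.L. Cortez. Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834, 2026.

\bibitem[Becerril and de Pinho(2021)]{BdP}
J.A. Becerril and M.d.R. de Pinho. Optimal control with nonregular mixed constraints: an optimization approach. {\it SIAM J. Control Optim.}, 59, 2021.

\bibitem[Bettiol et al.(2026)]{BBR}
P. Bettiol, P. Bruneau, and J. Rouot. Necessary conditions for free end-time sweeping process problems. arXiv:2610.09750, 2026.

\bibitem[Blondel and Tsitsiklis(1999)]{BT}
V.D. Blondel and J.N. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. {\it Automatica}, 35, 1999.

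\bibitem[Brokate and Christof(2022)]{BCh}
M. Brokate and C. Christof. Strong stationarity conditions for optimal control problems governed by a rate-independent evolution variational inequality. arXiv:2205.01196, 2022.

\bibitem[Cao et al.(2026)]{CMNP}
T.H. Cao, B.S. Mordukhovich, T. Nguyen, and T. Phung. Optimal control of prox-regular sweeping processes with variable time. arXiv:2610.13327, 2026.

\bibitem[Colombo et al.(2018)]{CMN}
G. Colombo, B.S. Mordukhovich, and D. Nguyen. Optimization of a perturbed sweeping process by constrained discontinuous controls. arXiv:1808.04041, 2018.

\bibitem[Clarke and de Pinho(2010)]{CdP}
F. Clarke and M.d.R. de Pinho. Optimal control problems with mixed constraints. {\it SIAM J. Control Optim.}, 48, 2010.

\bibitem[Cortez et al.(2023)]{CKS}
K.L. Cortez, N.T. Khalil, and J.E. Sol\'is. A sweeping process control problem subject to mixed constraints. arXiv preprint, July 2023.

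\bibitem[de Pinho et al.(2019)]{dPFS}
M.d.R. de Pinho, M.M.A. Ferreira, and G.V. Smirnov. Optimal control involving sweeping processes. {\it Set-Valued Var. Anal.}, 27, 2019.

\bibitem[Dmitruk(2009)]{Dmitruk}
A.V. Dmitruk. On the development of Pontryagin's maximum principle in the works of A.Ya. Dubovitskii and A.A. Milyutin. {\it Control Cybernet.}, 38, 2009.

\bibitem[Dmitruk and Osmolovskii(2022)]{DO}
A.V. Dmitruk and N.P. Osmolovskii. Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707, 2022.

\bibitem[Fijalkow et al.(2019)]{FOPSW}
N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. On the decidability of reachability in linear time-invariant systems. In {\it Proc. HSCC}, 2019.

\bibitem[Fuller(1963)]{Fuller}
A.T. Fuller. Study of an optimum non-linear control system. {\it J. Electronics Control}, 15, 1963.

\bibitem[Gamarnik and Katz(2015)]{GK}
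D. Gamarnik and D. Katz. The stability of the deterministic Skorokhod problem is undecidable. {\it Queueing Syst.}, 79, 2015.

\bibitem[Koiran et al.(1994)]{KCG}
P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. {\it Theoret. Comput. Sci.}, 132, 1994.

\bibitem[Moore(1990)]{Moore}
C. Moore. Unpredictability and undecidability in dynamical systems. {\it Phys. Rev. Lett.}, 64, 1990.

\bibitem[Moreau(1977)]{Moreau}
J.J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. {\it J. Differential Equations}, 26, 1977.

\bibitem[Scheel and Scholtes(2000)]{SSch}
H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. {\it Math. Oper. Res.}, 25, 2000.

\bibitem[Siegelmann and Sontag(1995)]{SS}
H.T. Siegelmann and E.D. Sontag. On the computational power of neural nets. {\it J. Comput. System Sci.}, 50, 1995.

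\bibitem[Soare(1987)]{Soare}
R.I. Soare. {\it Recursively Enumerable Sets and Degrees}. Springer, 1987.

\bibitem[Weihrauch(2000)]{Weih}
K. Weihrauch. {\it Computable Analysis}. Springer, 2000.

\bibitem[Zelikin and Borisov(1994)]{ZB}
M.I. Zelikin and V.F. Borisov. {\it Theory of Chattering Control}. Birkh\"auser, 1994.

\end{thebibliography}
\end{document}
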